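# DIMENSION THRESHOLDS FOR THE WORST CASE OF KRUSKAL'S STRESS

Claude

*Autonomous unpublished manuscript*

De Leeuw and Stoop bounded the minimum of stress formula one, for $n$ objects in $p$ dimensions, by a quantity $\kappa(n,p)$ that does not depend on the data. For stress formula two the corresponding bound is one. We determine exactly when these bounds are asymptotically attained by the worst ranking of the dissimilarities, as $n\to\infty$ with any $p=p(n)\le n-2$. For formula one this happens if and only if $n-p\to\infty$. For formula two it happens if and only if $(n-p)/\log n\to\infty$. When $n-p\to\infty$ but $(n-p)/\log n\to0$, the worst case of formula two converges to $1/\sqrt2$. The unfavorable rankings are built from a finite geometry. Random rankings behave in the opposite way when $n-p=o(n)$: their minimum for formula two tends to zero.

Key words: nonmetric scaling, stress, dimensionality, distance geometry, ordinal embedding.

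## Introduction

How badly can a ranking of dissimilarities fit in a given number of dimensions? De Leeuw and Stoop (1984) posed this question for the two normalizations of stress (Kruskal, 1964; Kruskal and Carroll, 1969). They showed that the minimum of *stress formula one* never exceeds $\kappa(n,p)$, the value obtained by ignoring the data and making the distances as nearly equal as possible. Partly on Monte Carlo evidence, they expected this bound to become tight in low dimensions. For *stress formula two* they obtained the bound $\{n/(n+1)\}^{1/2}$, and left open whether there is a nontrivial system of bounds involving $p$. Forty years later De Leeuw (2024) still knew of no systematic comparison of the two formulas.

Later work has dealt with neighboring questions. Buja, Logan, Reeds and Shepp (1994) solved the continuous problem that gives the limit of $\kappa(n,p)$ for fixed $p$. By a theorem of Guttman, every ranking fits perfectly in $n-2$ dimensions (Lingoes, 1971). Bilu and Linial (2005) showed that a perfect fit can require about $n/2$ dimensions, and $\lfloor n/2\rfloor+1$ is the best lower bound reported by Maldonado, Martínez-Sandoval, Raggi and Roldán-Pensado (2026). For approximate fit, Arvanitakis, Chatziafratis and Luo (2026) used random sets of comparisons to show that accuracy can fall to nearly chance level when the dimension is a sufficiently small fraction of that needed for a perfect fit.

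In this paper we find necessary and sufficient conditions for the asymptotic sharpness of both bounds. For some rankings, monotone regression explains a vanishing part of the variance of the distances even in $n-(\log n)^2$ dimensions. Closer to the full dimension the two formulas separate, and formula two acquires a sharp nontrivial bound. These phenomena are not visible in random rankings, on which the Monte Carlo studies rest (Klahr, 1969; Levine, 1978).

## Notation and Definitions

A *ranking* $\Delta$ is a strict order of the $\binom n2$ pairs of objects. A *configuration* $X$ is an $n\times p$ matrix whose rows are not all equal, and $D=D(X)$ is its matrix of Euclidean distances. We assume $1\le p\le n-2$, so the distances are not all equal. We write

$$r=n-1-p$$

for the number of dimensions by which $p$ falls short of the dimension of the regular simplex.

A symmetric hollow matrix is *monotone* if its off-diagonal entries do not decrease along $\Delta$. Raw stress $\sigma^*(X,\Delta)$ is the minimum of $\sum_{i<j}(\hat d_{ij}-d_{ij})^2$ over monotone $\hat D$. No sign restriction is needed, because the optimal disparities are averages of distances. With $\bar d$ the mean distance,

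$$\sigma_1^2=\frac{\sigma^*}{\sum_{i<j}d_{ij}^2},\qquad \sigma_2^2=\frac{\sigma^*}{\sum_{i<j}(d_{ij}-\bar d)^2},\qquad \tau^2=\frac{\sum_{i<j}(d_{ij}-\bar d)^2}{\sum_{i<j}d_{ij}^2}.$$

Following De Leeuw and Stoop, put

$$\kappa(n,p)=\min_X\tau(X),\qquad \mu_k(n,p)=\max_\Delta\min_X\sigma_k(X,\Delta)\quad(k=1,2).$$

Since $\sigma_1=\tau\sigma_2$ and $\sigma_2\le1$,

$$\kappa\mu_2\le\mu_1\le\kappa,\qquad \mu_2\le1.\tag1$$

For symmetric matrices let $\langle A,B\rangle=\operatorname{tr}AB$ and $\|A\|^2=\langle A,A\rangle$. Let $\|A\|_1$ be the sum of the absolute eigenvalues, and $A=A_+-A_-$ the spectral decomposition into positive and negative parts. The norm $\|A_-\|$ is the distance from $A$ to the positive semidefinite cone. It is therefore subadditive and, like $\|A\|_1$, does not increase on passing to a principal submatrix.

We write $A^\circ$ for $A$ with its diagonal set to zero, $A*B$ for the entrywise product, $u$ for the vector of ones, and $J=uu'$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

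Scale $X$ so that $\bar d=1$, and put $Z=D-J^\circ$. Then $\langle Z,J^\circ\rangle=0$, and

$$\tau^2=\frac{\|Z\|^2}{\|Z\|^2+n(n-1)}.\tag2$$

The monotone matrices form a closed convex cone containing $\pm J^\circ$. Projecting $Z$ on this cone shows that $\sigma_2^2=1-\rho^2$, where

$$\rho(X,\Delta)=\max\{\langle F,Z\rangle/\|Z\| \;:\; F\text{ monotone},\ \|F\|=1\}.\tag3$$

Thus $\rho$ is the largest correlation between the distances and a monotone transformation of the ranks, or zero if all these correlations are negative.

## Basic Results

**Theorem 1.** Let $n\to\infty$, let $1\le p=p(n)\le n-2$, and put $r=n-1-p$.

a: $\mu_1(n,p)/\kappa(n,p)\to1$ if and only if $r\to\infty$.

b: $\mu_2(n,p)\to1$ if and only if $r/\log n\to\infty$.

c: If $r\to\infty$ and $r/\log n\to0$, then $\mu_2(n,p)\to1/\sqrt2$.

Parts (b) and (c) will follow from the inequalities for finite $n$ in Theorems 2 and 3. Part (a) will follow from Theorem 4.

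We start with two geometric facts. Distances can hardly correlate positively with a positive semidefinite matrix that has small trace and small row sums. Also, each missing dimension forces some variation on the distances. To state them, define the subadditive function

$$N(A)=\|A_-\|+2n^{-1/2}|Au|.$$

**Lemma 1.** Let $A$ be symmetric, $Y$ symmetric and hollow, and $Q$ an orthogonal projector of rank $k$.

a: $\langle A,Z\rangle\le N(A)\|Z\|+\|A\|_1$.

b: $4\|Y\|^2\ge2\langle Q,2Y+Y*Y\rangle-k$.

c: If $Qu=0$ and $QX=0$, then $\langle Q,2Z+Z*Z\rangle=k$.

d: $\|Z\|^2\ge r/4$.

*Proof.* Let $H=I-J/n$. Euclidean distances are of negative type, that is, $v'Dv\le0$ whenever $v'u=0$ (Schoenberg, 1938). Hence $HZH=HDH+H$ has no eigenvalue above one, and

$$\langle HAH,Z\rangle=\langle A_+-A_-,HZH\rangle\le\operatorname{tr}A_++\|A_-\|\,\|Z\|.$$

Moreover $\|A-HAH\|\le\|(I-H)A\|+\|HA(I-H)\|\le2n^{-1/2}|Au|$. This proves (a).

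For $|q|\le1$, minimization over $y$ gives

$$4y^2-2q(2y+y^2)\ge-\frac{2q^2}{2-q}\ge-q^2-|q|^3.$$

We sum this over the off-diagonal entries. We have $\sum_{i\ne j}q_{ij}^2=k-\sum_i q_{ii}^2$. From $|q_{ij}|\le(q_{ii}+q_{jj})/2$ and $\sum_jq_{ij}^2=q_{ii}$ we get $\sum_{i\ne j}|q_{ij}|^3\le\sum_i q_{ii}^2$. This proves (b).

In case (c) we have $\langle Q,D*D\rangle=0$ and $\langle Q,J^\circ\rangle=-k$, while $D*D=J^\circ+2Z+Z*Z$. Finally, a projector as in (c) exists with $k=r$, and then (b) with $Y=Z$ gives (d). □

## An Excursion into Finite Geometry

Lemma 1 suggests looking for a ranking all of whose centered monotone transformations are close to positive semidefinite matrices of low rank. One-sided spectral conditions were already used by Bilu and Linial (2005) to bound dimensionality. Single graphs with very unequal positive and negative parts are known from finite geometry (see Elphick and Linz, 2023; Räty, Sudakov and Tomon, 2023). Our difficulty is that the property must hold at all thresholds of one finely graded order.

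**Lemma 2.** For $0<\gamma\le1/10$ there is a symmetric matrix $W$ of order $M$, with $\gamma^{-2}\le M\le\exp\{C\log^2(1/\gamma)\}$, that has the following properties.

a: No value occurs more than $\gamma M$ times in any row.

b: For each $t$ let $T_t$ be the indicator matrix of the entries $w_{ab}>t$. There is a $\theta_t\in[0,1]$ such that all row sums of $T_t-\theta_tJ$ are at most $\gamma M$ in absolute value, and $\|(T_t-\theta_tJ)_-\|\le\gamma M$.

*Proof.* We make a construction with two values, iterate it, and take a sample. Write $\operatorname{ms}(K)$ for the mean of the squared entries of a matrix $K$.

*Two values.* Let $q\ge8$ be a power of two, let $V=\mathbb F_q^3$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $z=(z_0,z_1,z_2)$ put

$$s(z)=\chi(z_1z_2/z_0)\ \text{ if }z_0\ne0,\qquad s(z)=1\ \text{ if }z_0=0.$$

The eigenvalues of the matrix $\{s(x+y)\}_{x,y\in V}$ are

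$$\sum_z s(z)\chi(\xi\cdot z)=q^2\,\mathbf 1[\xi_0=\xi_1\xi_2]-q+q^2\,\mathbf 1[\xi_1=\xi_2=0],\qquad\xi\in V.$$

Indeed, for $z_0\ne0$ the sum over $z_2$ forces $z_1=\xi_2z_0$, and the last term comes from $z_0=0$. Thus the mean $\bar s$ of $s$ lies in $(0,2/q)$, and all eigenvalues are at least $-q$. The centered matrix $S(x,y)=s(x+y)-\bar s$ therefore satisfies

$$\operatorname{ms}(S_-)\le1/q\le(2/q)\operatorname{ms}(S).\tag4$$

For $z\ne0$ the set $\{(\lambda^2z_0,\lambda z_1,\lambda z_2):\lambda\in\mathbb F_q\}$ is an additive subgroup of order $q$, because squaring is additive. Its nonzero elements form an orbit of the multiplicative group, and $s$ is constant on this orbit. Call the cosets of these subgroups *lines*. Two distinct points lie on exactly one line, and each point lies on $q^2+q+1$ lines.

A *cell* is a line or a single point. For a line $L$ let $E_L$ consist of its ordered pairs of distinct points. For $L=\{x\}$ let $E_L=\{(x,x)\}$. The sets $E_L$ partition $V^2$, the function $s(x+y)$ has a constant value $s_L$ on $E_L$, and

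$$|L^2\setminus E_L|\le|E_L|/(q-1).\tag5$$

*Iteration.* We define finite sets $\Omega_h$ and assign to each ordered pair of their elements, symmetrically, a word in $\{-1,1\}^h$. The set $\Omega_0$ is one point, with the empty word. An element of $\Omega_h$ is $\omega=(x,(\omega_L)_L)$, with $x\in V$ and one $\omega_L\in\Omega_{h-1}$ for every cell $L$. If $\omega'=(y,(\omega'_L)_L)$ and $(x,y)\in E_L$, the word of $(\omega,\omega')$ is $s_L$ followed by the word of $(\omega_L,\omega_L')$.

For fixed $\omega$ and uniformly random $\omega'$, the letters are independent with mean $\bar s$. Order the words lexicographically. Let $g$ be a nondecreasing function of the word, with mean zero for this distribution, and let $K$ be the matrix of its values on $\Omega_h^2$. The rows of $K$, and hence those of $K_\pm$, sum to zero. We claim that

$$\operatorname{ms}(K_-)\le(2h/q)\operatorname{ms}(K),\qquad\operatorname{rank}K\le q^{6h}.\tag6$$

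For $h=0$ we have $K=0$. For $h>0$, separate the first letter and write

$$g(s,v)=a(s-\bar s)+g_s(v).$$

Here $a\ge0$, and $g_{-1}$ and $g_1$ are nondecreasing with mean zero. Let $K^L$ be the matrix of $g_{s_L}$ on $\Omega_{h-1}^2$. Then

$$K(\omega,\omega')=aS(x,y)+\sum_L\mathbf 1_{E_L}(x,y)K^L(\omega_L,\omega_L').$$

By induction its rank is at most $q^3+q^3(q^2+q+2)q^{6(h-1)}\le q^{6h}$. We compare $K$ with the positive semidefinite matrix

$$P(\omega,\omega')=aS_+(x,y)+\sum_L\mathbf 1_L(x)\mathbf 1_L(y)K^L_+(\omega_L,\omega_L').$$

Take $\omega,\omega'$ independent and uniform. Given $x$ and $y$, the terms belonging to different cells are independent with mean zero. With $\pi_L=|E_L|/q^6$, this and (5) give

$$\operatorname{ms}(K)=a^2\operatorname{ms}(S)+\sum_L\pi_L\operatorname{ms}(K^L),$$

$$\operatorname{ms}(K-P)\le a^2\operatorname{ms}(S_-)+\sum_L\pi_L\Big\{\operatorname{ms}(K_-^L)+\frac{\operatorname{ms}(K^L)}{q-1}\Big\}.$$

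Since $\operatorname{ms}(K_-)\le\operatorname{ms}(K-P)$, the claim follows from (4) and the induction hypothesis.

*Sampling.* Take the least $h$ with $(2/3)^h\le\gamma/2$, the least power of two $q\ge12h2^h/\gamma^2$, and $M=q^{7h}$. This $M$ has the stated size. Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\Omega_h$, and let $w_{ab}$ be the lexicographic position of the word of $(\omega_a,\omega_b)$.

Let $\theta_t$ be the probability that the position of a random word exceeds $t$. Then $T_t-\theta_tJ=\{K(\omega_a,\omega_b)\}$, where $K$ satisfies (6) and has entries in $[-1,1]$. The matrix $\{K_+(\omega_a,\omega_b)\}$ is positive semidefinite, so it suffices to bound the sampled entries of $K_-$.

For the diagonal, write $K_-=\sum\lambda_jf_jf_j'$, with $\lambda_j>0$ and the $f_j$ orthonormal in mean square. Then

$$K_-(\omega,\omega)^2\le\sum\lambda_j^2f_j(\omega)^2\cdot\sum f_j(\omega)^2.$$

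The first factor is at most the mean square of a row of $K$, hence at most one. The second has mean at most $\operatorname{rank}K$. Consequently

$$\mathbb E\|(T_t-\theta_tJ)_-\|^2\le2hM^2/q+Mq^{6h}\le3hM^2/q.$$

There are fewer than $2^h$ nontrivial thresholds. By Markov's inequality, the bound on the negative part holds for all of them with probability at least $3/4$.

By Hoeffding's inequality, applied conditionally on $\omega_a$, a given row sum exceeds $\gamma M/4$ in absolute value with probability at most $2\exp(-\gamma^2M/128)$. These probabilities add up to less than $1/4$ over all rows and thresholds. Fix a sample for which none of the exceptional events occurs. It satisfies (b). It also satisfies (a), because each word has probability at most $\gamma/2$ and its indicator is the difference of two threshold indicators. □

## Two Unfavorable Rankings

The matrix $W$ has many ties. A monotone transformation can put all its weight on the few most extreme pairs, so the way in which the ties are broken at the two ends matters. We use two arrangements. The first costs a factor $(\log n)^{1/2}$ in the trace norm. The second avoids this factor at the price of a negative part of size $1/\sqrt2$.

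**Lemma 3.** Let $0<\varepsilon\le1/10$, let $M$ be given by Lemma 2 with $\gamma=\varepsilon^4$, and let $n\ge M^2$. There are rankings $\Delta_1$ and $\Delta_2$ for which every monotone $F$ with $\|F\|=1$ can be written as

$$F=\nu J^\circ+A^\circ+R,\qquad|\nu|\le2/(\varepsilon n),\qquad\|R\|\le C\varepsilon,\tag7$$

with $A$ symmetric and bounded as follows.

a: For $\Delta_1$, $\;N(A)\le C\varepsilon$ and $\|A\|_1\le CM^2(\log n)^{1/2}$.

b: For $\Delta_2$, $\;N(A)\le1/\sqrt2+C\varepsilon$ and $\|A\|_1\le CM^2$. Moreover $|f_{ij}|\le(M/n)^{1/2}$ outside the rows and columns of two fixed objects.

*Proof.* *Construction.* When $t$ passes one value of $W$, each row sum of $T_t$ changes by at most $\gamma M$. Two row sums of $T_t$ differ by at most $2\gamma M$. We can therefore choose $t_0<t_1$ so that every row of $W$ has between $\varepsilon^2M+2$ and $2\varepsilon^2M$ *low* entries ($w\le t_0$), and likewise for the *high* entries ($w>t_1$). The other entries are *middle*.

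Give object $(k-1)M+a$, where $1\le a\le M$, *type* $a$ and *layer* $k$. There are $m=\lceil n/M\rceil$ layers, and $n/2\le(m-1)M<mM\le2n$. A pair of objects inherits the entry of $W$ belonging to its types. Its *level* is the larger of its two layers.

The ranking $\Delta_1$ lists the low pairs by increasing level, then the middle pairs by increasing $w$, and then the high pairs by decreasing level. Remaining ties are broken arbitrarily.

For $\Delta_2$ choose four distinct types with $w_{a_1b_1}$ low and $w_{a_2b_2}$ high. The pairs of types $a_j,b_j$ form a rectangular *block*, whose rows are indexed by the objects of type $a_j$. Starting from $\Delta_1$, move the first block to the bottom of the ranking, listing it row after row. Move the second block to the top, listing it row after row from the largest rank downwards.

Now fix $F$, and let $\alpha\le\beta$ be its extreme values on the middle pairs. The low pairs and the high pairs each occupy at least $\varepsilon^2n^2/4$ entries, and at most $4\varepsilon^2n$ in any row. Monotonicity and $\|F\|=1$ give

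$$|\alpha|,|\beta|\le2/(\varepsilon n).$$

We split the off-diagonal entries of $F$ into their truncation to $[\alpha,\beta]$ and the excess at each end. The matrices $A$ and $R$ will be the sums of the contributions of these parts.

*The truncated part.* On the pairs with a given value $w$, replace the truncation by its minimum $g(w)$. Each value occupies at most $2\gamma n^2$ entries, and the oscillations on the different values add up to at most $\beta-\alpha$. The squared error is thus at most $2\gamma n^2(\beta-\alpha)^2\le32\varepsilon^2$.

Write $g(w)=\alpha+\sum_t\lambda_t\mathbf 1[w>t]$, with $\lambda_t\ge0$ and $\sum\lambda_t=\beta-\alpha$. Put $\nu=\alpha+\sum\lambda_t\theta_t\in[\alpha,\beta]$. Let $A_0$ be the leading $n\times n$ submatrix of $J_m\otimes\sum\lambda_t(T_t-\theta_tJ)$, so that its entries are $g(w)-\nu$.

Lemma 2 gives $\|(A_0)_-\|\le m\gamma M(\beta-\alpha)$, and bounds the absolute row sums of $A_0$ by $(\gamma n+M)(\beta-\alpha)$. Hence $N(A_0)\le C\varepsilon$. Since $A_0$ has rank at most $M$, also $\|A_0\|_1\le4M^{1/2}/\varepsilon\le CM^2$.

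*The two ends, without the blocks.* Let $Y$ equal $F-\beta$ on the high pairs, or $\alpha-F$ on the low pairs, and zero elsewhere. It enters $F$ as $\pm Y$, with the plus sign at the high end. Let $T$ be the indicator matrix of the corresponding entries of $W$. For $\Delta_2$, omit the block from $Y$ and its two entries from $T$. Then

$$\|Y\|\le5,\qquad\|T\|\le2\varepsilon M,\qquad\|(\pm T)_-\|\le3\varepsilon^2M.\tag8$$

At the high end the last bound follows from $T_{t_1}=(T_{t_1}-\theta_{t_1}J)+\theta_{t_1}J$. At the low end use $T_{t_0}-J=(T_{t_0}-\theta_{t_0}J)-(1-\theta_{t_0})J$ and $1-\theta_{t_0}\le2\varepsilon^2+\gamma$. Omitting two entries adds at most $\sqrt2$.

On the pairs under consideration, $Y$ is nonnegative and does not increase with the level. Let $\phi_k$ be its minimum on those of level $k$, for $k<m$, and put $\phi_m=0$. The matrix $\Phi=\{\phi_{\max(k,l)}\}$ of order $m$ is positive semidefinite, being a nonnegative combination of leading blocks of ones. Level $k<m$ contains at least $(2k-1)\varepsilon^2M^2$ of the entries considered, so

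$$\|\Phi\|^2=\sum(2k-1)\phi_k^2\le\frac{25}{\varepsilon^2M^2},\qquad\phi_k\le\frac5{\varepsilon Mk}.\tag9$$

Let $B$ be the leading $n\times n$ submatrix of $\Phi\otimes T$. By (8) and (9), $\|B\|\le10$ and $\|(\pm B)_-\|\le15\varepsilon$. Each row of $B$ has at most $4\varepsilon^2n$ nonzero entries, so $|Bu|\le2\varepsilon n^{1/2}\|B\|$. Thus

$$N(\pm B)\le C\varepsilon,\qquad\|B\|_1\le\|T\|_1\operatorname{tr}\Phi\le2\varepsilon M^{3/2}\sum\phi_k.$$

For $\Delta_1$, Cauchy–Schwarz and (9) give $\sum\phi_k\le C(\log n)^{1/2}/(\varepsilon M)$. For $\Delta_2$, each block occupies at least $n^2/(2M^2)$ entries, so monotonicity bounds the absolute entries of $F$ outside the blocks by $\sqrt2M/n$. Hence $\sum\phi_k\le m\phi_1\le C$. In both cases $\|B\|_1$ is within the stated bound, and we put $\pm B$ into $A$.

It remains to place $Y-B^\circ$. Put $k_0=\lceil\varepsilon^{-2}\rceil$. By (9), its squared norm on the levels above $k_0$ is at most

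$$4\varepsilon^2M^2\sum_{k>k_0}k(\phi_{k-1}-\phi_k)^2\le4\varepsilon^2M^2\,\phi_{k_0}\max_{k\ge2}k\phi_{k-1}\le200\varepsilon^2.$$

This part goes into $R$. The other part $Y_0$ is supported on the first $Mk_0$ objects, and $\|Y_0\|\le5$. Let $I_0$ be the identity on these objects, and put $\pm Y_0+5I_0$ into $A$. This matrix is positive semidefinite, with trace $5Mk_0\le CM^2$, and its value of $N$ is at most $20(Mk_0/n)^{1/2}\le C\varepsilon$. The added diagonal does not affect (7). This completes the proof of (a).

*The blocks.* On the two blocks together, the excess of $F$ over its truncation has norm at most $1+4m/(\varepsilon n)\le1+\varepsilon$. Within a block its absolute value does not increase when read row after row. Let $l$ be the row length and $e_k$ the smallest absolute value in row $k$. In every row $k>k_0$, replace all absolute values by $e_k$. The squared error on the rectangle is at most

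$$l\sum_{k>k_0}(e_{k-1}-e_k)^2\le le_{k_0}^2\le C/k_0\le C\varepsilon^2.$$

The two modified blocks, with their signs, form a symmetric matrix $A_1$ of norm at most $1+\varepsilon$ and rank at most $4(k_0+1)$. Thus $\|A_1\|_1\le CM^2$. Changing the signs of the rows and columns of types $a_1,a_2$ turns $A_1$ into $-A_1$. Its spectrum is therefore symmetric, and

$$\|(A_1)_-\|=\|A_1\|/\sqrt2.$$

Also $|A_1u|\le m^{1/2}\|A_1\|$. Hence $N(A_1)\le1/\sqrt2+C\varepsilon$.

Finally, the first row of each block occupies at least $n/M$ entries of $F$. All other off-diagonal entries lie between those of these two rows, so they are at most $(M/n)^{1/2}$ in absolute value. This completes (b). □

## Results for Stress Formula Two

**Theorem 2.** There are absolute constants such that, with $\eta(x)=C\exp\{-c(\log x)^{1/2}\}$ and $1\le p\le n-2$:

a: $\mu_2^2(n,p)\ge1-\eta(r/\log n)$, provided that $r\ge\log n$.

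b: $\mu_2^2(n,p)\ge\frac12-\eta(r)$.

*Proof.* The matrix $Z$ is hollow and orthogonal to $J^\circ$, so (7) gives $\langle F,Z\rangle=\langle A+R,Z\rangle$. By (3), Lemma 1a and Lemma 3, every configuration satisfies

$$\rho(X,\Delta_1)\le C\varepsilon+CM^2(\log n)^{1/2}/\|Z\|,\tag{10a}$$

$$\rho(X,\Delta_2)\le1/\sqrt2+C\varepsilon+CM^2/\|Z\|.\tag{10b}$$

Let $x=r/\log n$ for (a), and $x=r$ for (b). Choose $\varepsilon=\exp\{-c(\log x)^{1/2}\}$. If $\varepsilon>1/10$, the assertion is trivial for large $C$. Otherwise Lemma 2 gives $M\le x^{1/8}$, provided $c$ is small enough. In particular $n\ge M^2$. By Lemma 1d, the last term in the relevant inequality is at most $Cx^{-1/4}$. Now use $\sigma_2^2=1-\rho^2$. □

The logarithm and the constant $1/\sqrt2$ might seem to be defects of the construction. The next theorem shows that both are unavoidable. The low end of any ranking contains about $\log n$ nearly orthogonal scales. A random combination of these scales has a nearly symmetric spectrum, and its positive half can be represented by distances.

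**Theorem 3.** There are absolute constants such that, for $1\le p\le n-2$:

a: $\mu_2^2(n,p)\le\frac12+C(r/\log n)^{1/7}$.

b: $\mu_2^2(n,p)\le1-c\,\dfrac{\log n}{r+\log n}$, provided that $n\ge C$ and $r\le n^{1/4}$.

*Proof.* Let $t_*$ be a sufficiently large absolute constant. Suppose that $n$ is large, $r\le n^{1/4}$, and $t_*\le t\le(\log n)^{1/3}$. For an arbitrary ranking we construct a configuration with

$$\rho(X,\Delta)\ge\frac{(1/2-C/t)^{1/2}}{1+Ct^{5/2}(r/\log n)^{1/2}}-Cn^{-1/8}.\tag{11}$$

Part (b) follows by taking $t=t_*$. Part (a) follows by taking $t=(\log n/r)^{1/7}$, and is trivial if this number is below a fixed constant.

*A random transformation.* Consider the integers $k$ with $n^{3/2}\le4^k\le n^{7/4}$. Their number $\ell$ is of order $\log n$. Let $A_k$ be the indicator matrix of the $4^k$ lowest pairs, scaled to unit norm. Then $\langle A_j,A_k\rangle=2^{-|j-k|}$. Take independent zero-one variables $\xi_k$ with mean $\theta=t^{-2}$, and put

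$$S=\sum\xi_kA_k,\qquad S_0=\sum(\xi_k-\theta)A_k.$$

The matrix $-S$ is monotone, and

$$\mathbb E\|S_0\|^2\le\theta\ell\le\mathbb E\|S\|^2,\qquad\|S-S_0\|^2\le3\theta^2\ell.\tag{12}$$

*Symmetry of its spectrum.* Fix a smooth, odd, nondecreasing function $w$ with $w(x)=1$ for $x\ge1$. Define $\psi$ by $\psi''(x)=2w(x/t)$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ is odd, and $(x-t)_+^2\le\psi(x)\le x^2$ for $x\ge0$. Hence for all real $x$,

$$2(x+t)_-^2\le x^2-\psi(x).\tag{13}$$

The function $\psi'''$ is smooth with compact support, and $\psi'''(x)=\int e^{i\lambda x}v(\lambda)\,d\lambda$ with $\int|v|\le C/t$. Thus

$$\psi(x)=\int\frac{e^{i\lambda x}-1-i\lambda x+\lambda^2x^2/2}{(i\lambda)^3}\,v(\lambda)\,d\lambda.$$

For symmetric $A$ and $B$, Duhamel's formula expresses the third derivative in $s$ of $e^{i\lambda(B+sA)}$ as $(i\lambda)^3$ times an average of products $U_0AU_1AU_2AU_3$, with unitary $U_j$. The trace of such a product is at most $\|A\|^3$ in modulus. Therefore

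$$\Big|\frac{d^3}{ds^3}\operatorname{tr}\psi(B+sA)\Big|\le C\|A\|^3/t.$$

We now use Lindeberg's replacement method (see Chatterjee, 2006). Replace the variables $\xi_k-\theta$ by their negatives, one at a time. The first two moments agree, and the third absolute moment is at most $\theta$. By Taylor's formula each replacement changes $\mathbb E\operatorname{tr}\psi$ by at most $C\theta/t$. After all replacements the sign of this expectation is reversed, because $\psi$ is odd. Hence $|\mathbb E\operatorname{tr}\psi(S_0)|\le C\theta\ell/t$.

With (12) and (13) this gives

$$\mathbb E\|(S_0+tI)_-\|^2\le(\tfrac12+C/t)\theta\ell.$$

Distance to a set is a 1-Lipschitz function, so by (12) the same bound, with a larger $C$, holds for $S$. Since $\mathbb E\|S\|^2\ge\theta\ell$, some outcome satisfies

$$\|(S+tI)_-\|^2+\ell/t^3\le(\tfrac12+C/t)\|S\|^2.\tag{14}$$

Fix it, and put $B=S+(S+tI)_-$. This is $S$ with all eigenvalues below $-t$ raised to $-t$. With $\zeta=\frac12-C/t\ge\frac14$, inequality (14) gives $2\langle S,B\rangle\ge\zeta\|S\|^2+\|B\|^2$ and $\|S\|^2\ge\ell/t^3$. It follows that

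$$\langle S,B\rangle\ge\zeta^{1/2}\|S\|\,\|B\|,\qquad\|B\|\ge\|S\|/8\ge c(\log n/t^3)^{1/2}\ge c.\tag{15}$$

*The configuration.* Each row of $S$ has length at most $\sum_k(n/4^k)^{1/2}\le2n^{-1/4}$. The same holds for $B$, because $S^2-B^2$ is positive semidefinite. Take vectors with Gram matrix $I+B/t$, and rescale each to length $1/\sqrt2$. The squared distance between two of them is one minus their cosine. Hence, uniformly in $i\ne j$,

$$2t(1-d_{ij})=b_{ij}\{1+O(n^{-1/4})\}.$$

Now move point $2i$ onto point $2i-1$, for $i=1,\dots,r$. At most $n-r$ distinct points remain, so the result is a configuration $X$ in $p$ dimensions. In the matrix $G=2t(J^\circ-D(X))$, the row of a moved point has one entry $2t$. Its other off-diagonal entries come from a single old row, each used at most twice. Therefore

$$G=B^\circ+R_1+R_2,\qquad\|R_1\|\le Cn^{-1/4}\|B\|,\qquad\|R_2\|\le Ctr^{1/2},$$

where $R_2$ is supported in $r$ rows and the corresponding columns.

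Put $\Lambda=\|B\|+\|R_1\|+\|R_2\|$, and let $\bar s$ be the mean off-diagonal entry of $S$. Apply (3) to the centered monotone matrix $\bar sJ^\circ-S$. Since centering does not increase norms and $\rho\ge0$,

$$\rho(X,\Delta)\ge\frac{\langle S-\bar sJ^\circ,G\rangle}{\|S\|\,\Lambda}.$$

The matrix $S$ has at most $2n^{7/4}$ nonzero entries, so $\|\bar sJ^\circ\|\le Cn^{-1/8}\|S\|$. The bound on its rows gives $|\langle S,R_2\rangle|\le Cn^{-1/4}r^{1/2}\|R_2\|\le Cn^{-1/8}\Lambda$. As $S$ is hollow and $\|S\|\ge c$, the numerator is at least

$$\langle S,B\rangle-Cn^{-1/8}\|S\|\Lambda.$$

Substitution of (15) gives (11). □

Theorem 2a proves sufficiency in Theorem 1b. If $r/\log n$ is bounded along a subsequence, Theorem 3b keeps $\mu_2$ away from one along it, which proves necessity. Theorems 2b and 3a together prove Theorem 1c.

## Results for Stress Formula One

When $r=o(\log n)$, Theorem 3 shows that monotone regression can always explain about half the variance. This need not lower formula one, because the variance itself may have to be increased to obtain the correlation. For $\Delta_2$ we show that there is no net gain.

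**Theorem 4.** Let $n\to\infty$, with $1\le p\le n-2$.

a: If $r=o(n)$, then $\kappa^2(n,p)\sim r/(4n^2)$.

b: If $r$ is fixed, then $\limsup\mu_1^2/\kappa^2\le1-1/r$.

c: If $r\to\infty$, then $\mu_1/\kappa\to1$.

*Proof.* The lower bound in (a) follows from (2) and Lemma 1d. For the upper bound, divide the objects into $k=o(n)$ nearly equal groups. Represent the groups by regular simplices of circumradius $1/\sqrt2$, centered at the origin, in mutually orthogonal subspaces. This uses $n-k$ dimensions. For $k=2$ it is the configuration of Schütte (1963).

Distances between groups equal one, and within a group of size $l$ they equal $\{l/(l-1)\}^{1/2}$. Thus $\|D-J^\circ\|^2\sim k/4$ and $\langle D-J^\circ,J^\circ\rangle\sim n/2$, which gives

$$\|D-\bar dJ^\circ\|^2=(k-1)/4+o(k),\qquad\|D\|^2\sim n^2.\tag{16}$$

Taking $k=r+1$ proves (a).

For (b), let the pair of highest rank form one group, and divide the other objects into $r$ nearly equal groups. This again uses $p$ dimensions. Give the top pair its own distance $\sqrt2$ as disparity, and give all other pairs their mean distance. These disparities are monotone for large $n$. The computation in (16) gives $2\sigma^*\le(r-1)/4+o(1)$, and (b) follows from (a).

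For (c), indices with $r\ge(\log n)^2$ are covered by (1) and Theorem 2a. Assume therefore that $r\to\infty$ and $r<(\log n)^2$. Fix a small $\varepsilon$, and hence $M$, and let $X$ minimize $\sigma_1(X,\Delta_2)$, with $\bar d=1$.

For large $n$, (10b) and Lemma 1d give $\sigma_2(X,\Delta_2)\ge1/2$. Since $\tau\sigma_2=\sigma_1\le\kappa$, we have $\tau\le2\kappa$. By (a) and (2) it follows that $\|Z\|^2\le2r$ for large $n$.

Let $F$ be the projection of $Z$ on the monotone cone, and put $Y=Z-F$. Both have norm at most $\|Z\|$. Choose an orthogonal projector $Q$ of rank $r-2$ that annihilates $u$, the columns of $X$, and the coordinate vectors of the two objects in Lemma 3b. Lemma 1c gives

$$r-2=\langle Q,2Y+Y*Y\rangle+2\langle Q,F\rangle+\langle Q,F*(Z+Y)\rangle.$$

By the entrywise bound in Lemma 3b, the last term is at most $2r^{1/2}(M/n)^{1/2}\|F\|\,\|Z\|=o(r)$ in absolute value. By (7) and $\|A^\circ\|_1\le2\|A\|_1$,

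$$|\langle Q,F\rangle|\le\|F\|\Big\{\frac{2r}{\varepsilon n}+CM^2+C\varepsilon r^{1/2}\Big\}\le C\varepsilon r+o(r).$$

Lemma 1b now yields $4\|Y\|^2\ge(1-C\varepsilon-o(1))r$. Therefore

$$\mu_1^2\ge\sigma_1^2(X,\Delta_2)=\frac{\|Y\|^2}{\|Z\|^2+n(n-1)}\ge(1-C\varepsilon-o(1))\,\kappa^2.$$

As $\varepsilon$ is arbitrary and $\mu_1\le\kappa$, this proves (c). □

If $r$ does not tend to infinity, it is constant along a subsequence. Parts (b) and (c) thus prove Theorem 1a, and the proof of Theorem 1 is complete.

## Results for Random Rankings

De Leeuw and Stoop used random rankings to estimate the worst case. Near the full dimension, typical rankings are as far from the worst case as possible.

**Theorem 5.** Let $n\to\infty$, let $1\le r=o(n)$, and let $\Delta$ be uniformly random. Then $\min_X\sigma_2(X,\Delta)$ and $\min_X\sigma_1(X,\Delta)/\kappa(n,p)$ tend to zero in probability.

*Proof.* Among the $2r$ lowest pairs, let $b$ be the number that share an object with another of these pairs. Two distinct random pairs meet with probability $4/(n+1)$. Hence $\mathbb Eb\le16r^2/n$, and $b/r\to0$ in probability.

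If $b\le r$, identify the two objects in each of the $2r-b$ isolated pairs, and place the resulting points at the vertices of a regular simplex with unit edges. This uses at most $p$ dimensions. Take disparity zero on the $2r$ lowest pairs and one elsewhere. Then $\sigma^*\le b$. For large $n$ the denominator of $\sigma_2^2$ is at least $r/2$, and that of $\sigma_1^2$ is asymptotic to $n^2/2$. Theorem 4a finishes the proof. □

## Conclusion

Both bounds of De Leeuw and Stoop are asymptotically sharp over almost the whole range of dimensions, but they cease to be sharp at different places. Formula one can stay at its data-free value as long as the number of missing dimensions tends to infinity. Formula two can do so only if that number grows faster than $\log n$. A bound for formula two that stays away from one therefore exists precisely when $n-p=O(\log n)$.

Inequality (10a) also says something about shape. Fix a small $\varepsilon$. A configuration whose correlation with $\Delta_1$ exceeds a sufficiently large multiple of $\varepsilon$ must have distances with coefficient of variation $O((\log n)^{1/2}/n)$. For these data only very small perturbations of the regular simplex achieve any appreciable fit. The proof of (10a) uses nothing about the distances except negative type, so the same statement holds for city-block distances and for the squared distances used in sstress.

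Several questions remain. If $r/\log n$ tends to a positive constant, all limit points of $\mu_2$ lie in $[1/\sqrt2,1)$, but we have not identified them. There is a wide gap between the rates in Theorems 2a and 3b. The constants in our construction are very large, so the theorems give no numerical guidance for small $n$. Finally, they compare the two formulas in the worst case, and do not decide which is preferable for well-structured data in two or three dimensions.
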